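# How Often Must a Proxy Be Asked to Improve the Sample Complexity of Preference Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheap proxy preferences are widely used to reduce the number of expert comparisons needed to align a language model. Zhu et al. (2024) gave four conditions under which this provably works, assuming that the proxy policy has been recovered exactly. We remove that assumption. For finite-dimensional reward heads, we determine the minimax rate under their conditions, up to constant factors, for all sample sizes.

The answer turns on the number $k$ of proxy comparisons collected *per prompt*. For accuracy $\epsilon$ and $k\lesssim1/\epsilon$, no number of proxy prompts improves the worst-case expert sample complexity. For $k\gtrsim1/\epsilon$, the full improvement is attainable, even when the proxy policy cannot be learned. Polynomially many prompts suffice exactly when $k\gtrsim1/(\epsilon^2\log(1/\epsilon))$. We also give a necessary and sufficient condition for a general prompt-wise relation between proxy and expert to save expert labels.

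## 1 Introduction

Aligning a Large Language Model (LLM) takes many preference labels, and the people whose preferences matter most are the most expensive to ask. Most labels therefore come from a *proxy*, such as crowd workers, trainees or another model. A policy trained on them inherits the proxy's errors, which is one source of reward hacking (Skalse et al., 2022; Gao et al., 2023).

Zhu et al. (2024) asked when such labels provably help. Suppose that the proxy groups prompts as the expert does, and that three further conditions hold. They show that the true policy is then a Lipschitz *adapter* applied to the proxy policy. Their bound on the number of expert comparisons falls from about $\epsilon^{-(D'+2)}$ to about $\epsilon^{-(D+2)}$, where $D'$ is the dimension of the prompt embedding and $D$ is that of the proxy's outputs. Both are upper bounds, and the second treats the proxy policy as known.

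To see what this leaves open, consider a trainee and a senior lawyer who compare a cautious and a bold draft of a contract. Where the lawyer is indifferent, so is the trainee. Where the lawyer firmly prefers caution, the trainee is equally firm, but in a direction that depends erratically on the wording. The lawyer's preference is the absolute value of the trainee's, so knowing the trainee's policy would settle everything. Yet one trainee vote per contract looks like a fair coin in both cases. Two independent votes on the same contract separate the cases, because a firm trainee gives the same vote more often.

This raises the question: *How often must a proxy be asked about the same prompt before it saves expert labels?*

We call this number the *depth* of the proxy data. Our contributions are:

- We find the minimax rate under the four conditions, jointly in the expert sample size, the number of proxy prompts, the depth, and the complexities of both policies (Theorem 4).
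- We show that the improvement from $D'$ to $D$ has a threshold in the depth. It is absent below the threshold and complete above it (Theorem 5).
- We give a formula for the risk under any prompt-wise relation between the policies, and deduce when a given depth suffices (Theorem 1 and Corollary 2).

## 2 Preliminaries

The sets of prompts $\mathcal X$ and completions $\mathcal Y$ are countable. The reference policy $\pi_{\rm ref}$ is a fixed distribution on $\mathcal Y$ with full support.

**Rewards and policies.** Rewards have the form $r(x,y)=\langle\theta(x),\psi(y)\rangle$. The *head* $\theta(x)$ lies in the Euclidean ball $\Theta\subset\mathbb R^q$ of radius $B$, and may depend on $x$ in any way. The features $\psi$ are known and bounded, with nonsingular covariance under $\pi_{\rm ref}$. For the lower bounds we assume that the first feature is binary. With one-hot features, this covers all bounded rewards on a finite $\mathcal Y$, up to a prompt-dependent constant.

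The KL-regularised optimal policy is proportional to $\pi_{\rm ref}(y)e^{r(x,y)/\beta}$. We identify it with its head and write $\pi(x)\in\Theta$. The true policy is $\pi^\dagger$ and the proxy policy is $\tilde\pi$.

**Preference feedback.** Two completions are drawn from $\pi_{\rm ref}$ and ordered by the Bradley–Terry model. With $b=\psi(y_w)-\psi(y_l)$, the result has law

$$P_\theta(y_w,y_l)=2\pi_{\rm ref}(y_w)\pi_{\rm ref}(y_l)\,\sigma(\langle\theta,b\rangle).$$

Let $\mu(\theta)=\mathbb E_\theta b$ and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Appendix A shows that on $\Theta$,

$$\|\theta-\theta'\|^2\asymp\|\mu(\theta)-\mu(\theta')\|^2\asymp H^2(P_\theta,P_{\theta'})\asymp \mathrm{KL}(P_\theta\|P_{\theta'}).\tag{1}$$

It also shows that $\|\theta-\theta'\|$ is equivalent to the metric on completion distributions used by Zhu et al. Throughout, $c$, $C$ and the constants in $\asymp$ depend only on $\psi,\pi_{\rm ref},B$ and the parameters $L,D,D'$ below.

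**True and proxy preference data.** Prompts are drawn independently from an unknown $p_{\mathcal X}$. The learner sees $n$ prompts with one true comparison each, and $m$ prompts with $k$ independent proxy comparisons each. Zhu et al. use $k=1$.

**Models and risk.** A *model* $\mathcal F$ is a set of candidate pairs $(\tilde\pi,\pi^\dagger)$ on some prompt set, known to the learner. It has *size* $(h,K)$ if it contains at most $e^h$ distinct true policies and at most $e^K$ pairs. We take $20\le h\le K\le\infty$, with $h$ finite. Its minimax risk is

$$R(\mathcal F)=\inf_{\hat\pi}\ \sup_{p_{\mathcal X},\,(\tilde\pi,\pi^\dagger)\in\mathcal F}\mathbb E\|\hat\pi(X)-\pi^\dagger(X)\|^2,$$

where $X$ is a fresh prompt. By (1), this loss is equivalent to the excess DPO loss (Rafailov et al., 2023) on true preferences.

## 3 Necessary and Sufficient Conditions for Proxy Feedback

In our notation, the conditions of Zhu et al. are the following, with $1\le D\le q$.

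**Condition 1 (Shared level sets).** $\pi^\dagger(x)=\pi^\dagger(x')$ exactly when $\tilde\pi(x)=\tilde\pi(x')$.

**Condition 2 (Image inclusion).** $\pi^\dagger(\mathcal X)\subseteq\tilde\pi(\mathcal X)$.

**Condition 3 (Finite-dimensional encoding).** $\tilde\pi(\mathcal X)\subseteq\phi(\Delta^D)$ for some $L$-bi-Lipschitz map $\phi$ from the $D$-simplex to $\mathbb R^q$.

**Condition 4 (Lipschitz adapter).** $\|\pi^\dagger(x)-\pi^\dagger(x')\|\le L\|\tilde\pi(x)-\tilde\pi(x')\|$.

By Kirszbraun's extension theorem, Condition 4 gives $\pi^\dagger=g\circ\tilde\pi$ for an $L$-Lipschitz $g:\mathbb R^q\to\Theta$. The learner is told neither $g$ nor $\phi$. We assume that $L$ exceeds a constant depending on $B$ and $D$.

We first study a known relation between the policies. Let $\mathcal R\subseteq\Theta^2$ be nonempty, for instance the graph of an adapter. A model *obeys* $\mathcal R$ if $(\tilde\pi(x),\pi^\dagger(x))\in\mathcal R$ for all its pairs and prompts. Let $R_{\mathcal R}$ be the supremum of $R(\mathcal F)$ over such models of size $(h,K)$.

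This risk reduces to a problem about one prompt. Consider finitely supported random variables $(U,S,W)$ with $(S,W)\in\mathcal R$. Given these, draw $Z\sim P_S^{\otimes k}$ and $Z^\dagger\sim P_W$. Let $\Gamma$ be the supremum of $\mathrm{mmse}(W|U)=\mathbb E\|W-\mathbb E[W|U]\|^2$ subject to the mutual information constraints

$$\begin{aligned}m\,I(W;Z|U)+n\,I(W;Z^\dagger|U)&\le h,\\ m\,I(S;Z|U)+n\,I(W;Z^\dagger|U)&\le K.\end{aligned}\tag{2}$$

**Theorem 1 (Risk under a known relation).** *For every $\mathcal R$, every $k\ge1$ and all $m,n\ge0$ with $m+n\ge1$,*

$$\Gamma/40\le R_{\mathcal R}\le4\Gamma.$$

*The lower bound holds for a finite model on finitely many prompts. If $m,n,h,K$ are multiplied by a common integer tending to infinity, then $R_{\mathcal R}\to\Gamma$.*

*Proof.* See Appendix B.

For a true head $w$, let $\mathcal M_k(w)$ be the set of mixtures $\int P_s^{\otimes k}\rho(ds)$, where $\rho$ is a distribution on the level set $\{s:(s,w)\in\mathcal R\}$.

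**Corollary 2 (When a proxy helps).** *Let $\mathcal R$ be closed and $K=\infty$.*

1. *If the sets $\mathcal M_k(w)$ are pairwise disjoint, then $R_{\mathcal R}\to0$ as $m\to\infty$, even with $n=0$.*
2. *Otherwise $R_{\mathcal R}\asymp\min(1,h/n)$ for every $m$, which is the rate without proxy data. Here the constants also depend on $\mathcal R$ and $k$.*

*Proof.* See Appendix B.

At depth one, therefore, the level sets must have *disjoint convex hulls* in the space of preference probabilities. The trainee fails this test, because two opposite firm opinions average to indifference.

**Example (Length bias).** Take completions $0,1,2$ with equally spaced lengths. Let the true rewards be $(0,w,0)$ and the proxy rewards be $(0,w+\lambda,2\lambda)$. Both $w$ and the bias $\lambda$ vary with the prompt over a small closed interval around zero.

The law of one comparison is an affine function of $(\sigma(w+\lambda),\sigma(w-\lambda),\sigma(2\lambda))$. For $w\ne0$ these rational functions of $e^\lambda$ have different poles, so the curve they trace lies in no plane. Four of its points span a solid tetrahedron, which meets the corresponding tetrahedron for nearby $w'$. So depth one fails.

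At depth two, the outcome $(1\succ0,\,1\succ2)$ is $e^{2w}$ times as likely as $(0\succ1,\,2\succ1)$. This holds for every $\lambda$, hence for every mixture, so depth two suffices. The cancellation is that of the conditional logit (Chamberlain, 1980).

## 4 Adapting $\tilde\pi$ to $\pi^\dagger$ without Learning $\tilde\pi$

Zhu et al. fit the proxy policy and then attach an adapter. We apply the adapter to the proxy *data* and then fit the true policy.

### 4.1 From proxy comparisons to pseudo-labels

Estimating the proxy head from $k$ comparisons and applying $g$ can leave a bias of order $k^{-1/2}$. The next lemma reduces this to as little as $k^{-1}$.

**Lemma 3 (Pseudo-labels).** *Let $g:\Theta\to\Theta$ be $L$-Lipschitz and $0<\Omega\le ck$. There is an explicit function $T$ of $k$ comparisons such that*

$$\sup_{s\in\Theta}\|\mathbb E_sT-g(s)\|\le\frac C\Omega,\qquad \|T\|\le C\Big(1+\frac\Omega k\,e^{C\Omega^2/k}\Big).$$

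*Proof.* See Appendix C.

### 4.2 Learning

**Stage 1.** Take a finite net of adapters. For each one, turn the proxy data into pseudo-labels by Lemma 3, and fit them by least squares over the candidate *true* policies. This gives one policy per adapter.

**Stage 2.** Among these policies, choose the $\pi$ that minimises $\sum_i\|b_i-\mu(\pi(x_i))\|^2$ on the true comparisons.

The complexity of the proxy policy enters neither stage.

## 5 Convergence Rates Analysis

Let $R^\star$ be the supremum of $R(\mathcal F)$ over models of size $(h,K)$ whose pairs all satisfy Conditions 1–4. Our main result determines it.

**Theorem 4 (Minimax rate with finite proxy data).** *For all $m,n,k\ge1$,*

$$R^\star\asymp\min\left\{1,\ \frac hn,\ \ n^{-\frac2{D+2}}+\frac hm+\min\left[\frac K{mk},\ \frac1{k^2}+\frac1{k\log(e+m/h)}\right]\right\}.\tag{3}$$

*Proof.* See Appendices D.1–D.3.

We next turn to Lipschitz true policies, the class considered by Zhu et al. Fix $D'>D$. For a countable $\mathcal X\subset[0,1]^{D'}$, take the model of all pairs that satisfy Conditions 1–4 and have an $L$-Lipschitz $\pi^\dagger$. Let $n^\star(\epsilon,m,k)$ be the least $n$ for which this model has risk at most $\epsilon^2$ for every $\mathcal X$.

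**Theorem 5 (The depth threshold).** *For $\epsilon\le c$:*

1. *If $k\min\{k,\log(e+m)\}\le c\epsilon^{-2}$, then $n^\star\asymp\epsilon^{-(D'+2)}$.*
2. *If $k\min\{k,\log(e+m)\}\ge C\epsilon^{-2}$ and $m\ge C\epsilon^{-(D'+2)}$, then $n^\star\asymp\epsilon^{-(D+2)}$.*

*The lower bounds hold even if the learner chooses the proxy's prompts and completion pairs adaptively, with at most $k$ comparisons at each of at most $m$ prompts.*

*Proof.* See Appendix D.4.

**Discussion.** In (3), $h/n$ is the rate without a proxy, and $n^{-2/(D+2)}$ is the classical cost of learning a Lipschitz adapter (Stone, 1982). The other terms are the cost of seeing the proxy only through data.

At $k=1$ those terms reduce to $K/m$, the rate for learning the proxy policy itself. Conditions 1–4 then guarantee nothing until there is enough data to learn the proxy. With enough depth, the proxy's complexity drops out, and $K$ may be infinite.

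This is consistent with Zhu et al., whose bound is conditional on exact recovery. Any fixed proxy is recovered eventually. However, their conditions do not bound how long that takes, and our hard instances depend on $m$.

Equation (3) also gives the best way to collect data. Suppose that $\epsilon\le c$ and $C\epsilon^{-(D+2)}\le n\le ch/\epsilon^2$, so that the proxy is needed. Risk $\epsilon^2$ requires $m\gtrsim h/\epsilon^2$, together with either $mk\gtrsim K/\epsilon^2$ or $k\log(e+m/h)\gtrsim\epsilon^{-2}$. Since $m/\log(e+m/h)$ increases with $m$, the least total number of proxy comparisons is

$$mk\asymp\min\left\{\frac K{\epsilon^2},\ \frac h{\epsilon^4\log(1/\epsilon)}\right\}.$$

The first value is attained at depth one, and the second at depth of order $1/(\epsilon^2\log(1/\epsilon))$.

## 6 Related Work

**Learning from proxy feedback.** The conditions and the adapter viewpoint are due to Zhu et al. (2024). Du et al. (2026) give sharp local bounds for a biased judge whose deviation has a fixed finite-dimensional form. Reeve et al. (2021) and Halconruy et al. (2026) study transfer through a transformation of a smooth source function. Here the proxy need not be smooth or learnable.

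**Repeated observations.** Convex level sets are a classical necessary condition for eliciting a property (Lambert et al., 2008), and Casalaina-Martin et al. (2017) extend elicitation to several observations. Frongillo et al. (2019) show that multi-observation losses can fit a statistic such as the variance without fitting the mean. The same theme runs through the incidental parameter problem (Neyman and Scott, 1948). Corollary 2 is a minimax counterpart of these ideas.

**Polynomial approximation and moment matching.** The closest technical work is on estimating a population of coin biases (Tian et al., 2017; Vinayak et al., 2019), where the scales $1/k$ and $(k\log m)^{-1/2}$ already appear. The method goes back to Lepski et al. (1999). Proposition 4.2 of Vinayak et al. is a univariate form of Lemma 3 with bound $\sqrt\Omega(k+1)e^{\Omega^2/k}$, and Han and Shiragur (2021) give sharper univariate bounds in a Poisson model. We need a multivariate statistic that stays bounded up to $\Omega^2\asymp k\log k$. The extra nodes in Lemma 7 are inspired by dual polynomial constructions (Špalek, 2008).

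**Information-theoretic bounds.** The upper bound in Theorem 1 builds on chain-rule and minimax duality arguments (Yang and Barron, 1999; Hafez-Kolahi et al., 2022). The lower bound borrows the two-layer random codes of wiretap coding (Csiszár and Körner, 1978).

## 7 Conclusion

We determined what proxy preferences are worth under Conditions 1–4 when the proxy is known only through finitely many comparisons. Expert labels are saved in two situations: the proxy is simple enough to learn, or it is asked often enough about each prompt.

The results are worst-case and statistical, and our learners are not computationally efficient. The constants depend on the head dimension, and the reference policy and features do not depend on the prompt. Removing these restrictions remains open.

## A Standard Tools

**Proof of (1).** We have $\mu(\theta)=\mathbb E_0[b\tanh(\langle\theta,b\rangle/2)]$. Its Jacobian $\frac12\mathbb E_0[bb^\top\operatorname{sech}^2(\langle\theta,b\rangle/2)]$ is at least $cI$ on the convex set $\Theta$. The density of $P_\theta$ with respect to $P_0$ is bounded below and Lipschitz in $\theta$. Hence

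$$c\|\theta-\theta'\|\le\|\mu(\theta)-\mu(\theta')\|\le C\|P_\theta-P_{\theta'}\|_1\le CH\le C\sqrt{\rm KL}\le C\sqrt{\chi^2}\le C\|\theta-\theta'\|.$$

The metric of Zhu et al. is $\|\beta\log(p/p')\|_\infty$. The function inside equals $\langle\theta-\theta',\psi\rangle$ plus a constant, and its range straddles zero. Its sup norm is therefore within a factor of two of its oscillation, which is of order $\|\theta-\theta'\|$. ∎

We use the following classical facts.

- **Entropy** (Kolmogorov and Tikhomirov, 1959). A uniformly bounded, uniformly Lipschitz family of maps from a $d$-dimensional cube or simplex to a fixed Euclidean space contains a sup-norm $\eta$-net of log-size $O(\eta^{-d})$, for $\eta\le1$.
- **Bernstein's inequality** (Boas, 1954). If $F$ is bounded and its Fourier transform is supported in the ball of radius $\Omega$, then $\|\partial_vF\|_\infty\le\Omega\|v\|\|F\|_\infty$.
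- **Minimax theorem** (Fan, 1953). Infimum and supremum commute for a function that is convex and continuous in a minimising variable on a compact convex set, and affine in a maximising variable on a convex set.
- **Assouad's lemma.** Split the prompts into $J$ groups of mass $1/J$. Let independent uniform signs choose each group's true head from two values at distance $2\delta$. If flipping any one sign changes the law of the data by at most $1/2$ in total variation, the Bayes risk is at least $\delta^2/2$.

**Lemma 6 (Least squares).** *Suppose that $Y$ and $N$ candidate functions are bounded in norm by $V$. Put $f^*=\mathbb E[Y|X]$ and $d_f=\mathbb E\|f-f^*\|^2$. Least squares on $n$ independent samples satisfies*

$$\mathbb Ed_{\hat f}\le2\min_fd_f+64V^2\log N/n.$$

*Proof.* The variable $\xi_f=\|Y-f\|^2-\|Y-f^*\|^2$ has mean $d_f$, with $|\xi_f|\le4V^2$ and $\mathbb E\xi_f^2\le16V^2d_f$. For $\lambda=1/(32V^2)$ this gives $\mathbb Ee^{-\lambda\xi_f}\le e^{-\lambda d_f/2}$. By Jensen's inequality, the sample means satisfy $\mathbb E\max_f(d_f/2-\bar\xi_f)\le\log N/(\lambda n)$. Finally, $\mathbb E\bar\xi_{\hat f}\le\min_fd_f$. ∎

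Take $Y=b$ and use (1). Then $n$ true comparisons select among $N$ policies with risk at most $C$ times the best risk, plus $C\log N/n$. In particular, every model of size $(h,K)$ has risk at most $C\min(1,h/n)$.

## B Proofs of Theorem 1 and Corollary 2

To *dilute* $(U,S,W)$ by $\gamma\in[0,1]$, replace $(S,W)$ with probability $1-\gamma$ by a fixed point of $\mathcal R$, and record this in $U$. Dilution multiplies the objective and every information term in (2) by $\gamma$.

**Step 1. Upper bound.** An estimator is an element of a countable power of $\Theta$, which is compact and convex. Risks are convex and continuous in the estimator. By the minimax theorem, it suffices to bound the Bayes risk of a finitely supported prior on $(p_{\mathcal X},\tilde\pi,\pi^\dagger)$.

Let $\mathcal D_{ij}$ consist of $i$ proxy records and $j$ true records, and put $a_{ij}=I(\pi^\dagger;\mathcal D_{ij})\le h$. For a fresh prompt $X$, put $S=\tilde\pi(X)$ and $W=\pi^\dagger(X)$. The chain rule and data processing give

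$$a_{i+1,j}-a_{ij}\ge I(W;Z|\mathcal D_{ij},X),\qquad a_{i,j+1}-a_{ij}\ge I(W;Z^\dagger|\mathcal D_{ij},X).$$

The same holds for $I(\tilde\pi,\pi^\dagger;\mathcal D_{ij})\le K$, with $S$ in place of $W$ in the first inequality.

Run an independent walk from $(0,0)$ that increases $i$ with probability $m/(m+n)$ and increases $j$ otherwise. Let $\tau$ be its exit time from $\{0,\dots,m\}\times\{0,\dots,n\}$, and put $\gamma=\mathbb E\tau/(m+n)$. Draw $(i,j)$ from the normalised occupation measure of the walk before $\tau$, and set $U=(i,j,\mathcal D_{ij},X)$.

Summing the increments along the walk shows that the left sides of (2) are at most $h/\gamma$ and $K/\gamma$. Dilution then gives $\min(1,\gamma)\,\mathrm{mmse}(W|U)\le\Gamma$. Here $U$ is countable, but replacing all except finitely many of its values by a degenerate component loses arbitrarily little. The Bayes risk is at most $\mathrm{mmse}(W|U)$, since $\mathcal D_{ij}$ is part of the data.

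Markov's inequality for the two step counts gives $\mathbb P(\tau\le t)\le2t/(m+n)$, so $\gamma\ge1/4$. Under the scaling in the theorem, the law of large numbers gives $\gamma\to1$.

**Step 2. A random model.** Fix $(U,S,W)$ satisfying (2). If $K=\infty$, replace it by a finite $K\ge h$ for which (2) still holds. A prompt is a pair $(u,z)$, with $u$ distributed as $U$ and $z$ independent and uniform on $\{1,\dots,N\}$.

Put $M_1=\lfloor e^h\rfloor$ and $M_2=\lfloor e^{K-h}\rfloor$. Draw true policies $w_1,\dots,w_{M_1}$, independently at each prompt, from $P_{W|U}$. For each $a$, draw proxies $s_{a1},\dots,s_{aM_2}$, independently at each prompt, from $P_{S|W,U}$ with $W=w_a(x)$. The pairs $(s_{aj},w_a)$ form a model of size $(h,K)$ obeying $\mathcal R$.

Generate the data from a uniform index $(A,J)$, and let $A'$ be a posterior draw of $A$ given the model and the data. The Bayes risk, averaged over models, is $\frac12\mathbb E\|w_A(X)-w_{A'}(X)\|^2$.

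Condition on the $m+n+1$ training and test prompts having distinct $z$-coordinates. This event has probability tending to one as $N\to\infty$. On it, $(A,A')$ is independent of the test prompt's $u$-coordinate and of the model's entries at that prompt. So the average Bayes risk is at least

$$(1-o(1))\,\mathbb P(A'\ne A)\,\mathrm{mmse}(W|U).\tag{4}$$

**Step 3. The index $A$ cannot be recovered.** Let $Q$ draw the model and the prompts as before, but draw the comparisons from $P_{Z|U}$ and $P_{Z^\dagger|U}$, independently of the model. Let $\xi_{aj}$ be the likelihood ratio of the pair $(a,j)$ against $Q$, and put $\bar\xi_a=\mathbb E_Q[\xi_{aj}\mid w_a,\text{data}]$. Under the true law, $\log\bar\xi_A$ and $\log\xi_{AJ}$ are sums of independent terms. Their means are the two left sides of (2).

Fix $\eta\in(0,1)$. Call $(a,j)$ *good* if $\log\bar\xi_a\le(1-\eta)h$ and $\log\xi_{aj}\le(1-\eta)K$. Put

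$$Y_a=M_2^{-1}\sum_j\xi_{aj}\mathbf 1\{(a,j)\text{ good}\}.$$

Under $Q$, given $w_a$ and the data, the $\xi_{aj}$ are independent with mean $\bar\xi_a$. Separating off-diagonal and diagonal terms gives

$$\mathbb E_QY_a^2\le e^{(1-\eta)h}+e^{(1-\eta)K}/M_2.$$

Change of measure and Cauchy–Schwarz, with $M_1\ge e^h/2$ and $M_1M_2\ge e^K/4$, give

$$\mathbb P(A'=A,\ (A,J)\text{ good})\le\frac{\mathbb E_Q\max_aY_a}{M_1}\le\sqrt{\frac{\mathbb E_QY_1^2}{M_1}}\le\sqrt6\,e^{-\eta h/2}.$$

For the finite-sample bound, first dilute by $1/20$, and take $\eta=1/2$. The negative part of a log-likelihood ratio has mean at most one. By Markov's inequality, each requirement for goodness fails with probability at most $1/10+2/h\le1/5$. Thus $\mathbb P(A'\ne A)\ge0.58$, and (4) gives a model with risk at least $\Gamma/40$.

For the limit, dilute by $1-2\eta$ instead. By the law of large numbers, $(A,J)$ is good with probability tending to one. Apply (4) and let $\eta\to0$. ∎

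**Proof of Corollary 2.** The set $\{(w,M):M\in\mathcal M_k(w)\}$ is compact, with the $\ell^1$ topology on $M$. This follows from weak compactness of distributions on $\Theta$, closedness of $\mathcal R$ and Scheffé's lemma.

In case 1, for each $\epsilon>0$ there is therefore an $\eta>0$ such that $\mathcal M_k(w)$ and $\mathcal M_k(w')$ are $\eta$-separated whenever $\|w-w'\|\ge\epsilon$. Let $W'$ be an independent copy of $W$ given $U$. Pinsker's inequality yields

$$2\,\mathrm{mmse}(W|U)\le\epsilon^2+\frac{4B^2}{\eta^2}\,\mathbb E\|P_{Z|W,U}-P_{Z|W',U}\|_1^2\le\epsilon^2+\frac{32B^2h}{\eta^2m}.$$

Hence $\Gamma\to0$.

In case 2, let $W$ be uniform on two heads $w\ne w'$ whose sets meet. Finitely supported approximations of the two mixing distributions achieve $mI(W;Z)\le1$. Also $I(W;Z^\dagger)\le1$. Dilution gives $\Gamma\ge\frac14\|w-w'\|^2\min\{1,h/(n+1)\}$. The upper bound is in Appendix A. ∎

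## C Proof of Lemma 3

**Step 1. Construction.** By (1), $g\circ\mu^{-1}$ extends to a $C$-Lipschitz map $G:\mathbb R^q\to\Theta$. Fix a real Schwartz function $\varphi$ with integral one and Fourier transform supported in the unit ball. Let $f$ be the convolution of $G$ with $\Omega^q\varphi(\Omega\,\cdot)$. Then

$$\|f-G\|_\infty\le C/\Omega,\qquad\|f\|_\infty\le C,\qquad\|\partial_vf\|_\infty\le C\|v\|.$$

Bernstein's inequality applies to $f$ and to linear combinations of translates of its derivatives.

Put $\kappa=k/8$, $p_j=e^{-\kappa}\kappa^j/j!$ and $v_i=b_i/\kappa$, where $b_1,\dots,b_k$ come from the $k$ comparisons. Define

$$T_j=\big[(1+\partial_{v_1})\cdots(1+\partial_{v_j})f\big](0),\qquad T=\sum_{j=0}^kp_jT_j.$$

**Step 2. Bias.** Write $\mu=\mu(s)$ and $a_j=[(1+\partial_\mu/\kappa)^jf](0)$. By independence, $\mathbb E_sT_j=a_j$ for $j\le k$. Since $\sum_jp_j\binom ji=\kappa^i/i!$,

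$$\sum_{j\ge0}p_ja_j=\sum_{i\ge0}\frac{\partial_\mu^if(0)}{i!}=f(\mu).$$

Bernstein's inequality justifies both the rearrangement and the Taylor expansion. For small $c$ we have $\Omega\|\mu\|\le\kappa$, so it also gives $\|a_j\|\le C2^j$. The omitted terms therefore total at most

$$C\sum_{j>k}p_j2^j\le C2^{-k}e^{3\kappa}\le Ce^{-0.3k}\le C/\Omega.$$

As $\|f(\mu)-g(s)\|\le C/\Omega$, the bias bound follows.

**Step 3. Size.** Define $(A_vF)(u)=F(u-v)+\partial_vF(u-v)$. Translations commute with derivatives, so

$$T_j=(A_{v_1}\cdots A_{v_j}f)(v_1+\dots+v_j).$$

Taylor's theorem gives $\|A_vF-F\|_\infty\le\frac12\|\partial_v^2F\|_\infty$. On functions with frequencies at most $\Omega$, the operator $A_v$ thus has norm at most $1+\Omega^2\|v\|^2/2$. For $f$ itself, the bound on first derivatives gives $\|A_vf-f\|_\infty\le C\Omega\|v\|^2$. Now write

$$A_{v_1}\cdots A_{v_j}f-f=\sum_{i\le j}A_{v_1}\cdots A_{v_{i-1}}(A_{v_i}f-f).$$

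Since $j\le k$ and $\|v_i\|\le C/k$, this has sup norm at most $C(\Omega/k)e^{C\Omega^2/k}$. The weights $p_j$ sum to at most one, which finishes the proof. ∎

## D Convergence Rates Proofs

### D.1 Upper bound in Theorem 4

Appendix A gives the bound $C\min(1,h/n)$. For the remaining bound we may assume that $h\le m$. Put $\ell=\log(e+m/h)$ and $\eta=n^{-1/(D+2)}$.

**Step 1. A net of adapters.** The admissible maps $(\phi,g\circ\phi)$ on $\Delta^D$ are uniformly bounded and Lipschitz. Take an $\eta$-net $(\phi_j,g_j\circ\phi_j)$ of log-size at most $C\eta^{-D}$. If $j$ indexes the nearest element and $\tilde\pi(x)=\phi(v)$, then

$$\|\pi^\dagger(x)-g_j(\tilde\pi(x))\|\le\|g(\phi(v))-g_j(\phi_j(v))\|+L\|\phi_j(v)-\phi(v)\|\le(1+L)\eta.\tag{5}$$

We build one candidate for each $j$ from the proxy data. By Lemma 6, Stage 2 loses a constant factor and adds $C\eta^{-D}/n=C\eta^2$. It remains to bound the risk of the candidate for a $j$ satisfying (5). We give two constructions and use whichever has the smaller bound.

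**Step 2. The bound without $K$.** Apply Lemma 3 to $g_j$ with $\Omega^2=ck\min(k,\ell)$. For small $c$, we get $\|T\|^2\le C(1+e^{\ell/2}/k)$. At every prompt, the mean of $T$ is within $C(\eta+1/\Omega)$ of $\pi^\dagger$. By Lemma 6, Stage 1 has risk at most

$$C\Big(\eta^2+\frac1{k\min(k,\ell)}+\frac hm+\frac hm\cdot\frac{e^{\ell/2}}k\Big).$$

Since $(h/m)e^\ell\le4$, the last term is at most $4e^{-\ell/2}/k\le C/(k\ell)$. This is the required bound.

**Step 3. The bound with $K$.** Apply Theorem 1, with no true data, to the pairs in the model that obey the relation $\|w-g_j(s)\|\le(1+L)\eta$. We bound its $\Gamma$.

Let $G$ extend $g_j\circ\mu^{-1}$ as in Appendix C. Put $T=G(k^{-1}\sum_ib_i)$ and $\zeta(s)=\mathbb E_sT-g_j(s)$. Then $\|\zeta(s)\|\le C/\sqrt k$. Couple each comparison under $s$ and $s'$ so that they differ with probability at most $C\|s-s'\|$. This shows that $\zeta$ is $C$-Lipschitz. By (1) and tensorisation of the Hellinger affinity,

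$$\|\zeta(s)-\zeta(s')\|^2\le\frac Ck\min(1,k\|s-s'\|^2)\le\frac CkH^2(P_s^{\otimes k},P_{s'}^{\otimes k}).$$

Apply this to two independent copies of $S$ given $U$. The triangle inequality through $P_{Z|U}$, together with $H^2\le\mathrm{KL}$, gives

$$\mathrm{mmse}(\zeta(S)|U)\le\frac CkI(S;Z|U)\le\frac{CK}{mk}.$$

Now decompose

$$W=\mathbb E[T|W,U]-\mathbb E[\zeta(S)|W,U]+\mathbb E[W-g_j(S)|W,U].$$

Given $U$, the first term has mmse at most $2B^2I(W;Z|U)\le Ch/m$, by Pinsker's inequality. The second has mmse at most $CK/(mk)$, by Jensen's inequality. The third has norm at most $C\eta$. Hence $\Gamma\le C(\eta^2+h/m+K/(mk))$. ∎

### D.2 Two lemmas for the lower bounds

Write $s(t)=2\operatorname{artanh}(t)e_1$. Because the first feature is binary, a comparison of any two completions under $s(t)$ can be simulated from one flip of a $\pm1$ coin with mean $t$. Put $t_0=\tanh(B/8)$, so that $\|s(t)\|\le B/4$ for $|t|\le t_0$.

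**Lemma 7 (Separated but indistinguishable proxies).** *Let $k,\ell\ge1$ and $0<\delta^2\le c/(k\min(k,\ell))$. There are distributions $\rho_\pm$ on disjoint finite subsets of $\delta\mathbb Z\cap[-t_0,t_0]$ such that*

$$\int t^2d\rho_\pm\le C\delta^2,\qquad\|M_+-M_-\|_1\le e^{-2\ell}.$$

*Here $M_\pm$ is the law of $k$ flips of a coin whose mean is drawn from $\rho_\pm$.*

*Proof.* Put $J=\lceil\min(k,\ell)\rceil+1$, so that $2\le J\le3\min(k,\ell)$. Take as nodes the integers $-J,\dots,J$ together with $\pm\frac12,\pm\frac32$. Give node $x$ the weight $\nu(x)=\prod_{x'\ne x}(x-x')^{-1}$. These are divided-difference weights, so $\nu$ annihilates polynomials of degree at most $2J$.

Normalise the positive and negative parts of $\nu$, which have equal mass, and map $x$ to $2\delta x$. This defines $\rho_\pm$, whose first $2J$ moments agree. Their supports lie within $2J\delta\le6\sqrt c\le t_0$ of zero.

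At an integer node $j$,

$$|\nu(j)|=\frac1{(J+j)!\,(J-j)!\,|(j^2-\frac14)(j^2-\frac94)|}\le\frac{C|\nu(0)|}{1+j^4}.$$

The other four nodes have $|x|\le3/2$. Therefore $\sum x^2|\nu(x)|\le C\sum|\nu(x)|$, which is the second moment bound.

Let $d_i$ be the difference of the $i$-th moments of $\rho_+$ and $\rho_-$. By Cauchy–Schwarz and Parseval's identity on $\{\pm1\}^k$,

$$\|M_+-M_-\|_1^2\le\sum_{i\le k}\binom kid_i^2\le4\sum_{2J<i\le k}\Big(\frac{ek}i\Big)^i(2J\delta)^{2i}\le4\sum_{2J<i\le k}(2ekJ\delta^2)^i.$$

If $k\le\ell$, the last sum is empty. Otherwise $J\ge\ell$. For small $c$ we have $2ekJ\delta^2\le e^{-2}$, and the right side is at most $e^{-4J}\le e^{-4\ell}$. ∎

The second moment bound keeps the hard proxies simple enough to give the sharp dependence on $K$. The next lemma makes all four conditions hold exactly.

**Lemma 8 (Completing a model).** *Let $\mathcal F$ be a finite model on the prompts $\{1,\dots,N\}$. Suppose that its proxy heads lie in $\mathbb R^D\times\{0\}$ with norm at most $B/4$, its true heads lie in $(3B/4,B)e_1$, and Condition 4 holds with constant 1. Then there are models $\mathcal F_\eta$ of the same size that satisfy Conditions 1–4, with $\liminf_{\eta\to0}R(\mathcal F_\eta)\ge R(\mathcal F)$.*

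*Proof.* Add $\eta xe_1$ to both heads at prompt $x$. For small $\eta>0$, every policy becomes injective. Condition 4 holds with constant 2: two prompts with equal proxy heads also had equal true heads, and both now differ by the same vector. For other pairs of prompts, use continuity.

Let $E\subset(3B/4,B)$ be the finite set of first coordinates of all perturbed true heads in the model. Put $a(u)=B/4+u/2$. For each $u\in\bigcup_{j\ge0}a^j(E)$, add one prompt with proxy head $ue_1$ and true head $a(u)e_1$. These heads are the same for every pair in the model, so the size does not grow.

Condition 2 now holds. The new proxy heads lie in $(B/2,B)e_1$ and the new true heads lie in $(B/2,3B/4)e_1$. Both policies therefore stay injective, which gives Condition 1. Old and new proxy heads are at least $B/5$ apart, so Condition 4 holds with constant 3. Condition 3 holds with an affine $\phi$ onto a large simplex in $\mathbb R^D\times\{0\}$.

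For prompt distributions on the original prompts, the data laws and the bounded losses converge uniformly as $\eta\to0$. This gives the claim about risks. ∎

### D.3 Lower bound in Theorem 4

It suffices to prove $R^\star\ge c\min\{1,h/n,a\}$ for each of the three summands $a$ in (3). Put $w_\pm=(7B/8\pm\delta)e_1$, with $\delta<B/8$ chosen in each case. Every model below meets the hypotheses of Lemma 8, so its risk is a lower bound on $R^\star$.

**The adapter term.** Put $J=\lfloor\min(h,n^{D/(D+2)})\rfloor$ and $\delta^2=cJ/n$. Then $\delta\le\sqrt c\,J^{-1/D}$, so the $D$-dimensional ball of radius $B/4$ contains $J$ points that are $2\delta$-separated. Use them as the fixed proxy heads of $J$ equally likely prompts. Let each true head be $w_+$ or $w_-$, which gives $2^J\le e^h$ pairs. Flipping one sign costs at most $Cn\delta^2/J$ in KL divergence. For small $c$, Assouad's lemma gives risk at least $\delta^2/2\asymp\min(h/n,n^{-2/(D+2)})$.

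**The term $h/m$.** Put $\delta=B/16$, and let $(S,W)$ be uniform on the relation $\{(0,w_-),(2\delta e_1,w_+)\}$. Every information term in (2) is at most one. Dilute by $\min\{1,h/(m+n)\}$ and apply Theorem 1. The risk is at least $c\min(1,h/n,h/m)$.

**The depth term.** Put $\ell=\log(e+m/h)$ and

$$\delta^2=c\min\Big\{\frac hn,\ \frac K{mk},\ \frac1{k\min(k,\ell)}\Big\}.$$

Let $U$ be constant. Draw a uniform sign $\omega$ and then $t\sim\rho_\omega$ from Lemma 7. Set $S=s(t)$ and $W=w_\omega$. The support of $(S,W)$ is the graph of a 1-Lipschitz map, since distinct proxy heads are at least $2\delta$ apart. For small $c$,

$$\begin{aligned}mI(W;Z)&\le m\|M_+-M_-\|_1\le me^{-2\ell}\le h/2,\\ nI(W;Z^\dagger)&\le Cn\delta^2\le h/2,\\ mI(S;Z)&\le mk\,\mathbb E\,\mathrm{KL}(P_S\|P_0)\le Cmk\delta^2\le K/2.\end{aligned}$$

The first line bounds KL by $\chi^2$ against $(M_++M_-)/2$. The third uses (1) and the second moment bound in Lemma 7. Thus (2) holds and $\Gamma\ge\delta^2$. Theorem 1 gives a finite model with risk at least $\delta^2/40$. ∎

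### D.4 Proof of Theorem 5

**Upper bounds.** Extend the true policies to the cube by Kirszbraun's theorem. They have a sup-norm $c\epsilon$-net of log-size at most $h=C_1\epsilon^{-D'}$. Lemma 6 on this net gives $n^\star\le C\epsilon^{-(D'+2)}$ without proxy data.

For part 2, run Steps 1 and 2 of Appendix D.1 with least squares over the net. Lemma 6 allows for the approximation error, so the risk is at most

$$\frac{\epsilon^2}2+C\Big(n^{-\frac2{D+2}}+\frac hm+\frac1{k\min\{k,\log(e+m/h)\}}\Big).$$

The assumption on $m$ makes $h/m$ a small multiple of $\epsilon^2$. It also gives $h\le m^{D'/(D'+2)}$, so $\log(e+m/h)\asymp\log(e+m)$. Hence $n=C\epsilon^{-(D+2)}$ suffices.

**Lower bound in part 1.** Put $\delta=2\epsilon$ and $\ell=\log(e+m)$, so that Lemma 7 applies. Choose $J\asymp\delta^{-D'}$ sites in $[0,1/4]^{D'}$ that are $2\delta$-separated. Assign $N$ prompts to each site, and make all prompts equally likely.

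Give each site an independent uniform sign $\omega$. Its prompts have true head $w_\omega$ and proxy heads $s(t)$, with $t\sim\rho_\omega$ drawn independently for each prompt. This is a prior on a finite model that meets the hypotheses of Lemma 8.

Reveal $k$ flips of a prompt's coin when the learner first asks the proxy about it. These flips simulate any adaptive choice of at most $k$ comparisons there. Under independent sampling, the chance of a repeated prompt vanishes as $N\to\infty$.

To compare two sign vectors that differ at one site, couple the true data first, and then couple the revealed flips one prompt at a time. The total variation distance is at most

$$C\sqrt{n\delta^2/J}+\tfrac12me^{-2\ell}+o(1).$$

The middle term is at most $1/(8e)$. If $n\le cJ/\delta^2$, Assouad's lemma therefore gives risk at least $\delta^2/2=2\epsilon^2$.

Now apply Lemma 8. The added prompts carry no information, and the perturbation has a vanishing effect on any $mk+n$ comparisons. So the risk stays above $\epsilon^2$, also for adaptive learners. Embed the original prompt $x$ at its site plus $\eta xe_1$, and the added prompt $u$ at $(u/B)e_1$. Every true policy is then Lipschitz with constant at most $\max(2,3B)\le L$. Hence $n^\star\ge c\epsilon^{-(D'+2)}$.

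**Lower bound in part 2.** Keep $\delta=2\epsilon$, and use only $J\asymp\delta^{-D}$ sites, with one prompt each. Give them fixed, $2\delta$-separated proxy heads, as for the adapter term in Appendix D.3. The proxy data are then independent of the signs. The same argument gives $n^\star\ge cJ/\delta^2\asymp\epsilon^{-(D+2)}$. ∎
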